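\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\mathrm{e}}
\def\one{\mathbf{1}}

\begin{document}
\title{The value of remembering $k$ admissions\\ to an underloaded unobservable queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The controller of an M/M/1 queue with offered load $\rho<1$ cannot see the queue, but remembers its last $k$ admission instants. We prove that, in steady state and at equal throughput, no such controller improves on the mean waiting time of random routing by more than $k+O(k^{2/3})$ mean service times, uniformly in $\rho$. We construct policies that come arbitrarily close to saving $k$ in heavy traffic. With unit holding cost, the supremum over loads and rewards of the welfare gain from this memory is therefore $k+O(k^{2/3})$. For the gated admission policy of Hassin and Ravner it is exactly $1$. With unlimited memory, the supremum over rewards has order $1/(1-\rho)$ as $\rho\uparrow1$.
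\end{abstract}

\section{Introduction}

In the model of \citet{EH75}, customers arrive in a Poisson stream at an exponential server whose queue is hidden. Every service yields a reward, and time in the system is costly. A controller without memory can do no more than admit each arrival with a fixed probability. This is called random routing (RR).

\citet{HR26} let the controller remember its latest admission. Their gated admission (GA) policy closes the entrance for a fixed time whenever a customer joins. They show that GA dominates RR and that the ratio of the two optimal welfare rates, the Price of Forgetting, is unbounded. The ratio diverges where both rates tend to zero, and they observe that the difference between the rates is bounded when the offered load $\rho$ is below one. They present the use of a single admission instant as a first step towards using the history of admissions.

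We ask how much the further steps can yield. The controller may now apply any rule to the ages of its last $k$ admissions. We show that, to first order in $k$ and under the most favorable parameters, \emph{each remembered admission is worth the holding cost of one customer}.

There is a tempting explanation: the $k$ remembered customers add at most $k$ to the queue, so the controller can never know that the queue exceeds its mean by more than $k$. This reasoning is valid only for $k=1$. The remembered instants were selected by the policy, which can use them to pass on older information. For example, let $k=2$ and suppose that the policy allows a very short gap between admissions only after a gap that was shorter than average. On seeing a very short gap, the controller then learns something about a gap that it no longer stores. Since gaps are real numbers, such codes can be elaborate and can be relayed indefinitely. A bound for all policies has to show that coding does not repay the rejections it requires.

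We obtain three results, all for $\rho<1$ and in steady state. Time is measured in mean service times and the holding cost is one. First, we construct policies with memory $k$ that come arbitrarily close, in heavy traffic, to reducing the mean wait by $k$ relative to RR at equal throughput (Proposition~\ref{prop:gate}). Second, and this is the main result, we prove that no policy with memory $k$ reduces it by more than $k+O(k^{2/3})$, whatever the load (Theorem~\ref{thm:main}). No monotonicity or regularity of the rule is assumed. Third, we deduce the consequences for welfare (Corollary~\ref{cor:welfare}). The best uniform bound on the gain over RR is exactly $1$ for GA and $k+O(k^{2/3})$ for memory $k$. With unlimited memory there is no uniform bound, as the gain reaches order $1/(1-\rho)$. Whether the error term can be removed for $k\ge2$ is left open.

\subsection{Literature}

The closest work is \citet{HR26}, whose model and normalization we use. In telecommunications, RR and GA are known as percent blocking and call gapping, and they are compared by \citet{B91}. \citet{BW95} compare two regulators with longer memory, the sliding window and the leaky bucket. Our constructions are variants of the sliding window. These papers analyze particular rules, whereas Theorem~\ref{thm:main} covers all rules with a given memory.

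\citet{LR03} prove that a gate is optimal in a single-server loss system with unobserved departures. The term Price of Forgetting is due to \citet{AG11}, who study routing to parallel queues. \citet{H83} shows that equally spaced arrivals minimize the mean delay at an exponential server for a given throughput. This limits the saving of any controller that cannot see the queue, but the limit does not involve $k$ and diverges in heavy traffic.

\citet{X15} proves delay lower bounds for admission control with a limited view of the future, and \citet{GTZ20} do so for load balancing with limited memory and messages. The idea of measuring the information that a memory must carry in order to follow a random walk appears in the streaming lower bounds of \citet{BGW20}. Our memory is not limited to any number of bits. Instead, the information that it carries is limited by the number of rejections.

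\section{Model}\label{sec:model}

Customers arrive at rate $\rho\in(0,1)$ to a first-come first-served exponential server with rate $1$. Each admitted customer yields a reward $\nu>0$ and costs $1$ per unit of time in the system.

Let $T_n$ be the \emph{gap} between admissions $n-1$ and $n$. A \emph{policy with memory} $k\in\{1,2,\dots,\infty\}$ is a measurable function $f$ with values in $[0,1]$. If the latest admission is number $n-1$ and took place $t$ time units ago, then an arrival is admitted with probability $f(t;T_{n-1},\dots,T_{n-k+1})$. Given the past, $T_n$ thus has hazard rate
\[
r_n(t)=\rho f(t;T_{n-1},\dots,T_{n-k+1})\le\rho\ .
\]
RR is the case $f\equiv p$ and GA is the case $f(t)=\one\{t>\tau\}$. Both have memory $1$.

Policies are evaluated in steady state. That is, a policy always comes with a stationary sequence $(T_n)_{n\in\mathbb Z}$ that has these hazard rates and a finite mean. If there are several such sequences, our bounds hold for each of them. The integrated hazards
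\[
\xi_n:=\int_0^{T_n}r_n(t)\,dt\le\rho T_n
\]
are iid unit exponentials, because each is unit exponential given the past. In particular, the throughput $\theta:=1/\E[T_1]$ is at most $\rho$.

Let $N_n$ be the number of potential service completions during gap $n$. Given all the gaps, the $N_n$ are independent Poisson variables with means $T_n$. The number of customers found by the $n$th admitted customer is
\begin{equation}\label{eq:lindley}
Q_n=(Q_{n-1}+1-N_n)_+=\sup_{j\le n}\sum_{i=j+1}^n(1-N_i)\ .
\end{equation}
Its mean $q:=\E[Q_0]$ is also the mean wait before service. Comparison with the gaps $\xi_n/\rho$ gives $q\le\rho/(1-\rho)$. Define
\[
b:=\E[T_1]-1=\frac{1-\theta}{\theta}>0\ ,\qquad g:=\frac1b-q\ .
\]
RR with throughput $\theta$ has mean wait $1/b$, so $g$ is the \emph{saving} over RR at equal throughput. By Little's law, the social welfare per unit of time is
\begin{equation}\label{eq:welfare}
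u=\theta(\nu-1-q)=\Bigl(\theta\nu-\frac{\theta}{1-\theta}\Bigr)+\theta g\ .
\end{equation}

Finally, let $Z_n:=(T_{n-k+1},\dots,T_n)$, which is the whole past if $k=\infty$, and let
\[
m:=\E[Q_0\mid Z_0]
\]
be the estimate of the queue based on these gaps. We repeatedly use the fact that, given $Z_0$, the variable $Q_0$ is independent of $T_1,T_2,\dots$.

\section{Attainable savings}\label{sec:attain}

Let $\delta$ be the mean number of rejections per admission. When $\delta>0$, let $q_R$ be the mean number in the system found by a rejected customer. Part (a) of the following lemma is used to evaluate our constructions. Part (b) is the starting point of Section~\ref{sec:bound}.

\begin{lemma}\label{lem:balance}
Every policy has the following properties.
\begin{enumerate}
\item[\rm(a)] If $\delta=0$ then $g=0$. Otherwise,
\begin{equation}\label{eq:balance}
\theta=\frac{\rho}{1+\delta}\ ,\qquad g=\frac{\delta}{\delta+1-\rho}\,(q_R-q)\ .
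\end{equation}
\item[\rm(b)] $\P(m+1>\ell)\ge1-b\ell$ for every $\ell\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be an independent unit-rate Poisson process, and put
\[
\varphi(t):=\E[(Q_0+1-\Pi(t))_+\mid Z_0]\ .
\]
This is the expected number in the system $t$ time units after admission $0$, if nobody else has joined. It decreases from $m+1$ to $0$. Since $\varphi'(t)=-\P(\Pi(t)\le Q_0\mid Z_0)$, we have
\[
\varphi(t)+\varphi'(t)=\E[(Q_0-\Pi(t))_+\mid Z_0]\ .
\]
By stationarity, this has the same distribution as
\[
\E[(Q_1-\Pi(t))_+\mid Z_1]=\E[\varphi(T_1+t)\mid Z_1]\ ,
\]
where we used \eqref{eq:lindley} and the fact that $Z_1$ is a function of $(Z_0,T_1)$. Fix $\ell\ge0$ and let $v(t):=(\varphi(t)-\ell)_+$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[(\varphi(t)+\varphi'(t)-\ell)_+]\le\E[v(T_1+t)]\ .
\end{equation}
With $v'$ denoting the right derivative, $v+v'\le(\varphi+\varphi'-\ell)_+$. Hence
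\[
\E[v(t)-v(T_1+t)]\le\E[-v'(t)]\ .
\]
Both integrands are nonnegative and $v(\infty)=0$, so integration over $t\ge0$ yields
\begin{equation}\label{eq:time}
\E\int_0^{T_1}v(t)\,dt\le\E[(m+1-\ell)_+]\ .
\end{equation}
Given $Z_0$, the density of $T_1$ is $r_1(t)\P(T_1>t\mid Z_0)$. Together with \eqref{eq:jensen} at $t=0$, this gives
\begin{equation}\label{eq:adm}
\E\int_0^{T_1}r_1(t)v(t)\,dt=\E[v(T_1)]\ge\E[(m-\ell)_+]\ .
\end{equation}
When $\ell=0$ all of these inequalities are equalities, so
\begin{equation}\label{eq:means}
\E\int_0^{T_1}\varphi(t)\,dt=q+1\ ,\qquad \E\int_0^{T_1}r_1(t)\varphi(t)\,dt=q\ .
\end{equation}

Rejections occur at rate $\rho-r_1(t)$, independently of the services. Thus $\delta=\rho(1+b)-1$ and, by \eqref{eq:means}, $\delta q_R=\rho(q+1)-q$. It follows that $\delta(q_R-q)=\rho bg$ and $\rho b=\delta+1-\rho$, which gives \eqref{eq:balance}. If $\delta=0$, everyone is admitted and $g=0$. This proves (a).

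For (b), use \eqref{eq:means}, then $r_1\le1$, and then \eqref{eq:time} and \eqref{eq:adm}:
\begin{align*}
1-b\ell&=\E\int_0^{T_1}(1-r_1(t))(\varphi(t)-\ell)\,dt\le\E\int_0^{T_1}(1-r_1(t))v(t)\,dt\\
&\le\E[(m+1-\ell)_+-(m-\ell)_+]\le\P(m+1>\ell)\ .\qedhere
\end{align*}
\end{proof}

By \eqref{eq:balance}, a policy saves by placing its rejections where the queue is long. We place them after bursts of $k$ admissions. A short delay in closing the gate makes each burst exactly independent of the queue that preceded it.

\begin{proposition}\label{prop:gate}
Every policy with memory $1$ has $g<1$. For every finite $k$ and every $\varepsilon>0$, there are a load $\rho<1$ and a policy with memory $k$ such that $\theta g>k-\varepsilon$. For $k=1$ this policy can be taken to be GA.
\end{proposition}

\begin{proof}
With memory $1$, the function $r_1$ is deterministic and $T_1$ is independent of $Z_0$. As $\E[\varphi(t)]\le q+1$, we get $q_R\le q+1$, and Lemma~\ref{lem:balance}(a) gives $g<1$. Under GA we have $\delta=\rho\tau$, and $q_R\ge q+1-\tau$ because $\varphi(t)\ge m+1-t$. By \eqref{eq:balance},
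\[
\liminf_{\rho\uparrow1}\theta g\ge\frac{1-\tau}{1+\tau}\ ,
\]
which tends to $1$ as $\tau\downarrow0$.

For general $k$, fix $w>0$. Reject an arrival if and only if the last $k-1$ gaps are all at most $w$ and the time since the latest admission lies in $(w,2w]$. With $X_n$ iid exponential with rate $\rho$, a steady state is
\[
T_n=X_n+w\,\one\{X_{n-k+1},\dots,X_{n-1}\le w,\ X_n>w\}\ ,
\]
since $T_n\le w$ if and only if $X_n\le w$. The gate closes during gap $1$ on the event
\[
A:=\{X_{2-k},\dots,X_0\le w,\ X_1>w\}\ ,
\]
and it then stays closed for exactly $w$ time units. Therefore
\[
\delta=\rho w\,\P(A)=\rho w(1-\e^{-\rho w})^{k-1}\e^{-\rho w}\le w\ .
\]
The event $A$ is independent of $Q_{1-k}$. A customer rejected in gap $1$ finds $Q_{1-k}+k$ customers, less those served since admission $1-k$. That admission took place at most $(k+1)w$ time units earlier, so $q_R\ge q+k-(k+1)w$. For fixed $w$, the value of $\delta$ has a positive limit as $\rho\uparrow1$. For $w<1/2$, \eqref{eq:balance} thus gives
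\[
\liminf_{\rho\uparrow1}\theta g\ge\frac{k-(k+1)w}{1+w}\ .
\]
Now let $w\downarrow0$.
\end{proof}

If the memory may grow with the load, a fixed fraction of the entire wait can be saved.

\begin{proposition}\label{prop:window}
There are constants $c_0>0$ and $\rho_0<1$ such that, for every $\rho\in(\rho_0,1)$, some policy with memory $O((1-\rho)^{-2})$ has $\theta g\ge c_0/(1-\rho)$.
\end{proposition}

\begin{proof}
Put $\eta:=1-\rho$, $w:=\eta^{-2}$ and $k:=\lceil w+2/\eta\rceil$. Mark each arrival independently with probability $\eta$. Reject an arrival if and only if it is marked and at least $k$ customers were admitted in the preceding $w$ time units. This policy has memory $k$. It has a steady state because it regenerates whenever $w$ time units pass without an arrival.

The potential services are independent of the admission decisions, so $q_R\ge k-w\ge2/\eta$. Since $q\le1/\eta$, we have $q_R-q\ge1/\eta$.

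Unmarked arrivals are always admitted, so $\theta\ge\rho^2$. Their number in $w$ time units is Poisson with mean $\rho^2w=w-2/\eta+1$ and standard deviation $\rho/\eta$. As $\rho\uparrow1$, the probability that this number is at least $k$ tends to the probability $p_0>0$ that a standard normal variable exceeds $4$. Hence $\delta\ge p_0\eta/2$ for $\rho$ close to $1$, and \eqref{eq:balance} gives $\theta g\ge\rho^2p_0/((p_0+2)\eta)$.
\end{proof}

\section{A lower bound on the waiting time}\label{sec:bound}

We now show that Proposition~\ref{prop:gate} is best possible to first order in $k$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for every $\rho<1$ and every finite $k$, every policy with memory $k$ has $g\le k+Kk^{2/3}$. Equivalently, its steady-state mean wait satisfies
\[
q\ge\frac{\theta}{1-\theta}-k-Kk^{2/3}\ .
\]
\end{theorem}

The proof has three parts. By Lemma~\ref{lem:balance}(b), a large saving forces the estimate $m$ to be spread out. By stationarity, the estimate changes little over $k$ admissions, although all the remembered gaps are replaced in that time. An unusual estimate must therefore be handed from one set of gaps to the next, and the information that can be handed over is limited by the rejections.

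Throughout this section, $K_0,K_1,\dots$ and $c$ are positive absolute constants, and
\[
\kappa:=kb\ ,\qquad m':=\E[Q_k\mid Z_k]\ ,\qquad D:=Q_k-Q_0\ .
\]
Note that $m'$ is distributed as $m$, that $\E[D]=0$, and that $D\le k$. Let $M\ge0$ be a median of $m$. For $z>0$, put
\[
p_+(z):=\P(m>M+z)\ ,\qquad p_-(z):=\P(m\le M-z)\ .
\]

\begin{lemma}\label{lem:spread}
We have $g\le1+1/(2b)$. Moreover, for every $z>0$,
\begin{equation}\label{eq:spread}
g\le z+1+\frac{p_+(z)}b+\int_0^{1/b}p_-(x)\,dx\le2z+1+\frac{p_+(z)+p_-(z)}{b}\ .
\end{equation}
\end{lemma}

\begin{proof}
Integrating Lemma~\ref{lem:balance}(b) over $\ell\in[0,1/b]$ gives $q+1\ge1/(2b)$, which is the first claim. Let $M':=\min\{M,1/b\}$. Taking $\ell=M+z+1$ in the same lemma gives $1/b-M'\le z+1+p_+(z)/b$. Since $m\ge0$ and $\E[m]=q$,
\[
M'-q\le\E[(M'-m)_+]=\int_0^{M'}\P(m\le M'-x)\,dx\le\int_0^{1/b}p_-(x)\,dx\ .
\]
Adding the two bounds proves the first inequality in \eqref{eq:spread}. The second holds because $p_-$ is nonincreasing.
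\end{proof}

We use standard facts about mutual information $I$ and relative entropy $\mathrm{KL}$, with natural logarithms; see \citet{PW25}. Besides data processing, these are the following.
\begin{itemize}
\item $I(X;Y)\le\E[\mathrm{KL}(P_{Y|X}\,\|\,\gamma)]$ for any distribution $\gamma$.
\item (Donsker--Varadhan) $\mathrm{KL}(P\,\|\,P')\ge\E_P[F]-\log\E_{P'}[\e^F]$ for bounded $F$.
\item (Fano) If $J,J'$ are indicators, then $h(\P(J=1))\le I(J;J')+h(\P(J\ne J'))$, where $h(p):=-p\log p-(1-p)\log(1-p)$.
\end{itemize}

\begin{lemma}\label{lem:info}
We have $I(Z_0;Z_k)\le\kappa$. If $H$ is an event of positive probability determined by $Z_k$, and $F$ is a bounded function of $Z_0$, then
\begin{equation}\label{eq:DV}
\P(H)\bigl(\E[F\mid H]-\log\E[\e^F]\bigr)\le\kappa\ .
\end{equation}
\end{lemma}

\begin{proof}
Given $Z_0$, the vector $Z_k=(T_1,\dots,T_k)$ has density $\prod_{n=1}^kr_n(T_n)\e^{-\xi_n}$. Take $\gamma$ to be the law of $k$ independent unit exponentials. As $r_n\le1$,
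\[
I(Z_0;Z_k)\le\sum_{n=1}^k\E[\log r_n(T_n)+T_n-\xi_n]\le kb\ .
\]
By data processing, $\P(H)\,\mathrm{KL}(P_{Z_0|H}\,\|\,P_{Z_0})\le I(Z_0;\one_H)\le\kappa$. The Donsker--Varadhan inequality now gives \eqref{eq:DV}.
\end{proof}

The next lemma says that the estimate moves slowly. We write $\E[X;H]$ for $\E[X\one_H]$, and $C_\ell$ for the event that exactly one of $m$ and $m'$ exceeds $\ell$.

\begin{lemma}\label{lem:cross}
For every real $\ell$,
\begin{equation}\label{eq:cross}
\E[\,|m-\ell|\,;C_\ell]=\E[D;m'>\ell]=-\E[D;m'\le\ell]\ .
\end{equation}
For every event $H$ of probability $p>0$,
\begin{equation}\label{eq:move}
\E[\,|D|\,;H]\le K_0\,p\Bigl(\sqrt{k\log(\e/p)}+\log(\e/p)\Bigr)+\kappa\ .
\end{equation}
\end{lemma}

\begin{proof}
By stationarity, and because $\E[Q_0\mid Z_0,Z_k]=m$,
\[
\E[(m-\ell)_+]=\E[(m'-\ell)_+]=\E[Q_k-\ell;m'>\ell]=\E[m-\ell;m'>\ell]+\E[D;m'>\ell]\ .
\]
Since $(m-\ell)_+-(m-\ell)\one\{m'>\ell\}=|m-\ell|\one_{C_\ell}$ and $\E[D]=0$, this proves \eqref{eq:cross}.

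For \eqref{eq:move}, split $N_n=N_n'+N_n''$ into conditionally independent Poisson variables with means $\xi_n$ and $T_n-\xi_n$. The $N_n'$ are iid geometric with mean $1$, and $\E[\sum_{n=1}^kN_n'']=\kappa$. Let $S_j:=\sum_{n=1}^j(1-N_n')$ and $U:=\max_{0\le j\le k}|S_j|$. By \eqref{eq:lindley},
\[
S_k-\sum_{n=1}^kN_n''\le D\le\max_{0\le j\le k}(S_k-S_j)\ ,
\]
so $|D|\le2U+\sum_{n=1}^kN_n''$. For $|s|\le1/2$ we have $\E[\e^{sS_1}]=\e^s/(2-\e^{-s})=\e^{O(s^2)}$. Doob's $L^2$ inequality for the submartingale $\e^{s|S_j|/2}$ therefore gives
\[
\E[\e^{sU}]\le4\E[\e^{s|S_k|}]\le8\e^{O(ks^2)}\ ,\qquad 0<s\le1/2\ .
\]
By Jensen's inequality, $\E[U\mid H]\le s^{-1}\log(8/p)+O(ks)$. The choice $s=\min\{1/2,\sqrt{\log(\e/p)/k}\}$ completes the proof.
\end{proof}

Combining the last two lemmas shows that $m$ is concentrated around its median. Each statement below holds for either sign.

\begin{lemma}\label{lem:conc}
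Let $\kappa_0:=\e^{-20}/4$. There are absolute constants $K_1,K_2$ and $c\in(0,1]$ such that the following hold with
\[
\beta(z):=3\exp\bigl(-c\min\{z^2/k,\,z\}\bigr)\ ,\qquad\alpha(z):=\max\{\beta(z),\kappa\}\ .
\]
\begin{enumerate}
\item[\rm(a)] If $\kappa\le1/2$ and $z\ge K_1\sqrt k$, then $h(p_\pm(z))\le\kappa+h\bigl(\tfrac12(K_1\sqrt k/z)^{1/2}\bigr)$.
\item[\rm(b)] If $\kappa\le\kappa_0$ and $z\ge K_2\sqrt k$, then $p_\pm(2z)\le\alpha(z)\le\kappa_0$ and
\begin{equation}\label{eq:tail}
p_\pm(4z)\le\max\Bigl\{\beta(z),\ \frac{2\kappa}z,\ \frac{2\kappa}{\log(1/(4\alpha(z)))}\Bigr\}\ .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), \eqref{eq:move} gives $\E|D|\le(2K_0+1)\sqrt k$. By \eqref{eq:cross}, for every $a>0$,
\[
\P(C_\ell)\le\P(|m-\ell|\le a)+(2K_0+1)\sqrt k/a\ .
\]
The average of the first term over $\ell\in(M,M+z)$ is at most $2a/z$. Take $a=(z\sqrt k)^{1/2}$ and $K_1=4(2K_0+3)^2$. Then some $\ell\in(M,M+z)$ satisfies
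\[
\P(C_\ell)\le\tfrac12(K_1\sqrt k/z)^{1/2}\le\tfrac12\ .
\]
Apply Fano's inequality to $\one\{m>\ell\}$ and $\one\{m'>\ell\}$, whose mutual information is at most $\kappa$ by Lemma~\ref{lem:info}. The claim for $p_+$ follows, since $p_+(z)\le\P(m>\ell)\le1/2$ and $h$ increases on $[0,1/2]$. For $p_-$, choose $\ell\in(M-z,M)$ in the same way and use $p_-(z)\le\P(m\le\ell)\le1/2$.

For (b), we first show that for all $z>0$ and $\lambda\in(0,1/4)$,
\begin{equation}\label{eq:step}
p_\pm(z)\le\lambda\quad\Longrightarrow\quad p_\pm(2z)\le\max\Bigl\{\beta(z),\ \frac{4\kappa}z,\ \frac{2\kappa}{\log(1/(4\lambda))}\Bigr\}\ .
\end{equation}
For the plus sign, let $\ell=M+2z$, $H=\{m'>\ell\}$ and $A=\{m>M+z\}$. For the minus sign, let $\ell=M-2z$, $H=\{m'\le\ell\}$ and $A=\{m\le M-z\}$. In both cases $p:=\P(H)=p_\pm(2z)$. Also $H\setminus A\subseteq C_\ell$, and $|m-\ell|\ge z$ on $H\setminus A$.

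We may assume that $p>\beta(z)$ and $p>4\kappa/z$. The first assumption implies $\log(\e/p)\le c\min\{z^2/k,z\}$. Fix $c\le1$ so that $K_0(\sqrt c+c)\le1/4$. Lemma~\ref{lem:cross} then gives
\[
z\,\P(H\setminus A)\le\E[\,|D|\,;H]\le pz/4+\kappa\le pz/2\ ,
\]
so $\P(A\mid H)\ge1/2$. Take $F=\log(1/\lambda)\one_A$ in \eqref{eq:DV}. Since $\E[\e^F]\le2$, we obtain $p\log(1/(4\lambda))\le2\kappa$. This proves \eqref{eq:step}.

As $\kappa_0<h(1/100)$, part (a) allows us to choose $K_2\ge4$ so that $p_\pm(z)\le1/100$ and $\beta(z)\le\kappa_0$ for all $z\ge K_2\sqrt k$. Then \eqref{eq:step} with $\lambda=1/100$ gives $p_\pm(2z)\le\alpha(z)$. A second application, at $2z$ and with $\lambda=\alpha(z)$, gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A policy with memory $k$ also has every larger memory. After increasing $K$, it therefore suffices to treat $k$ above an absolute constant. We distinguish four ranges of $\kappa$, recalling that $\kappa/b=k$.

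\medskip\noindent\emph{(i) $\kappa>1/2$.} Lemma~\ref{lem:spread} gives $g\le1+k/(2\kappa)\le k+1$.

\medskip\noindent\emph{(ii) $\kappa_0<\kappa\le1/2$.} Let $z=k/40$. For large $k$, Lemma~\ref{lem:conc}(a) gives $h(p_\pm(z))\le\kappa+0.05\kappa_0\le1.05\kappa$. By concavity and $h(0.225)>0.53$,
\[
h(0.45\kappa)\ge2\kappa\,h(0.225)>1.06\kappa\ .
\]
Since $p_\pm(z)\le1/2$, it follows that $p_\pm(z)\le0.45\kappa$. By \eqref{eq:spread}, $g\le0.95k+1$.

\medskip\noindent\emph{(iii) $\exp(-2k^{2/3})<\kappa\le\kappa_0$.} For large $k$ we have $\beta(k/40)=3\e^{-ck/1600}\le\kappa/10$, and so $\alpha(k/40)=\kappa$. As $\log(1/(4\kappa))\ge20$, \eqref{eq:tail} gives $p_\pm(k/10)\le\kappa/10$. By \eqref{eq:spread} with $z=k/10$, $g\le0.4k+1$.

\medskip\noindent\emph{(iv) $\kappa\le\exp(-2k^{2/3})$.} For large $k$ we have $\kappa\le\kappa_0$, so Lemma~\ref{lem:conc}(b) applies. We begin with the lower tail. If $z\ge k^{2/3}$, then $\alpha(z)\le3\exp(-ck^{1/3})$, and \eqref{eq:tail} gives $p_-(4z)\le\beta(z)+O(\kappa k^{-1/3})$. Since $\int_0^\infty\beta(z)\,dz=O(\sqrt k)$,
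\begin{equation}\label{eq:lower}
\int_0^{1/b}p_-(x)\,dx\le4k^{2/3}+O(\sqrt k)+O(\kappa k^{-1/3}/b)=O(k^{2/3})\ .
\end{equation}

For the upper tail, put $s:=k^{-1/3}$ and $F:=s\min\{(m-M)_+,2k\}$. For $2K_2\sqrt k\le x\le2k$ we have $p_+(x)\le\alpha(x/2)\le3\e^{-cx^2/(4k)}+\kappa$. Using $sx-cx^2/(4k)\le s^2k/c$, we get
\[
\E[\e^F]=1+\int_0^{2k}s\e^{sx}p_+(x)\,dx\le\e^{2K_2k^{1/6}}+6k^{2/3}\e^{k^{1/3}/c}+\kappa\,\e^{2k^{2/3}}\le\e^{K_3k^{1/3}}\ .
\]
Let $a:=(K_3+1)k^{2/3}$, which is at most $k$ for large $k$. Let $\ell:=M+k+a$ and $H:=\{m'>\ell\}$. We claim that
\begin{equation}\label{eq:upper}
p_+(k+a)=\P(H)\le\kappa k^{-1/3}\ .
\end{equation}
Suppose that $\P(H)>0$. By \eqref{eq:cross} and $D\le k$,
\[
\E[(\ell-m)_+;H]\le\E[D;H]\le k\,\P(H)\ .
\]
Moreover, $F/s\ge\min\{m-M,k+a\}=k+a-(\ell-m)_+$. Therefore
\[
\E[F\mid H]\ge sa=(K_3+1)k^{1/3}\ ,
\]
and \eqref{eq:upper} follows from \eqref{eq:DV}.

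Substituting \eqref{eq:lower} and \eqref{eq:upper} into the first inequality of \eqref{eq:spread}, with $z=k+a$, gives $g\le k+O(k^{2/3})$.
\end{proof}

\begin{remark}
The theorem fails for $\rho>1$, already for GA. In that case $\tau$ can be chosen to make $b>0$ arbitrarily small. The bound of \citet{K62} for renewal arrivals reads $q\le(\mathrm{Var}(T_1)+1)/(2b)$ here, and $\mathrm{Var}(T_1)=\rho^{-2}$. Hence $g\ge(1-\rho^{-2})/(2b)$ is unbounded.
\end{remark}

\section{Social welfare and the value of memory}\label{sec:welfare}

Let $u^*_k(\rho,\nu)$ be the supremum of the welfare over policies with memory $k$, where admitting nobody counts as welfare zero. Define $u^*_{\mathrm{RR}}$ and $u^*_{\mathrm{GA}}$ in the same way. The largest gain from memory $k$ at load $\rho$ is
\[
G_k(\rho):=\sup_{\nu>0}\bigl(u_k^*(\rho,\nu)-u^*_{\mathrm{RR}}(\rho,\nu)\bigr)\ .
\]

\begin{corollary}\label{cor:welfare}
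With the constants of Proposition~\ref{prop:window} and Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[\rm(i)] $G_1(\rho)\le\rho$ for all $\rho<1$, and $\displaystyle\sup_{\rho<1,\ \nu>0}(u^*_{\mathrm{GA}}-u^*_{\mathrm{RR}})=\sup_{\rho<1}G_1(\rho)=1$.
\item[\rm(ii)] For every finite $k$, $\displaystyle k\le\sup_{\rho<1}G_k(\rho)\le k+Kk^{2/3}$.
\item[\rm(iii)] For $\rho\in(\rho_0,1)$, $\displaystyle\frac{c_0}{1-\rho}\le G_\infty(\rho)\le\frac1{1-\rho}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The term in large parentheses in \eqref{eq:welfare} is the welfare of RR at throughput $\theta\le\rho$. It is concave in $\theta$, with derivative $\nu-(1-\theta)^{-2}$. Every policy therefore satisfies $u-u^*_{\mathrm{RR}}\le\theta g$, with equality when $\nu=(1-\theta)^{-2}$. Consequently, $G_k(\rho)$ is the supremum of $\theta g$ over policies with memory $k$, and the same argument applies to GA.

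Part (i) now follows from Proposition~\ref{prop:gate}, and part (ii) from Proposition~\ref{prop:gate} and Theorem~\ref{thm:main}. Part (iii) follows from Proposition~\ref{prop:window} and $g\le1/b\le\rho/(1-\rho)$.
\end{proof}

\citet[Section~5]{HR26} infer the boundedness of $u^*_{\mathrm{GA}}-u^*_{\mathrm{RR}}$ from its limits in $\nu$ at a fixed load. Part (i) supplies the uniformity in $\rho$ and the best constant. Parts (ii) and (iii) show that this boundedness is a consequence of finite memory. For $\rho\in(\rho_0,1)$ they give
\[
\sup_{\nu>0}\bigl(u^*_\infty(\rho,\nu)-u^*_k(\rho,\nu)\bigr)\ge\frac{c_0}{1-\rho}-k-Kk^{2/3}\ .
\]
Thus GA, and every other class of policies with a fixed memory, can fall short of the full-memory optimum by an arbitrarily large amount. To obtain a fixed fraction of $G_\infty(\rho)$ as $\rho\uparrow1$, the controller must remember $\Omega(1/(1-\rho))$ admissions.

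\begin{remark}
By contrast, more memory does not change the leading order at which the Price of Forgetting diverges. Let $\nu=1+\varepsilon$ with $0<\varepsilon<1$. Every policy has $q\ge\P(N_1=0)=\E[\e^{-T_1}]\ge\e^{-1/\theta}$. The welfare $\theta(\varepsilon-q)$ can therefore be positive only if $\theta<1/\log(1/\varepsilon)$, so $u^*_\infty\le\varepsilon/\log(1/\varepsilon)$. For fixed $\rho$, \citet[Section~5]{HR26} show that $u^*_{\mathrm{GA}}=(1+o(1))\,\varepsilon/\log(1/\varepsilon)$ as $\varepsilon\downarrow0$. Hence $u^*_\infty/u^*_{\mathrm{GA}}\to1$ in this limit.
\end{remark}

\end{document}
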